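# Two-dimensional random projection of arbitrary images: asymptotic equivalence with dense projection after scrambling

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-dimensional random projection compresses an $n\times n$ image by multiplying it on both sides by random matrices. We determine what this costs in information, compared with a dense random projection that takes as many measurements. We consider Gaussian matrices or uniformly random orthoprojectors, fixed compression ratios, and white Gaussian noise of fixed variance added before projection. The image may have any distribution of bounded average power. We prove that the two-dimensional scheme never gains more than $o(n^2)$ nats over the dense one. After one random permutation of the pixels, the two schemes carry the same information, up to $o(n^2)$, about the image and about every feature of it. For bounded pixels, with random signs added and arbitrarily small margins in measurement ratio and signal-to-noise ratio, the equivalence extends to Bayes and minimax mean-squared error. Under the same conditions, reliable classification transfers from the dense scheme to the two-dimensional one for well-separated databases of any size.

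*Keywords:* Random projection; Kronecker product; Mutual information; Compressive classification; Image reconstruction

## 1. Introduction

A dense random projection (1D-RP) can be chosen without any knowledge of the data, but it is expensive for images. Keeping a fixed fraction of the $N=n^2$ dimensions of an image takes order $n^4$ operations and memory. Two-dimensional random projection (2D-RP), the map $X\mapsto AXB^T$, takes order $n^3$ operations and $n^2$ memory. Eftekhari, Babaie-Zadeh and Abrishami Moghaddam [1] analyzed this map and applied it to classification and sparse reconstruction. Their guarantees need roughly the square of the number of measurements used by 1D-RP, while their experiments show almost no loss. This leaves a basic question: how much is really lost by making the projection separable?

Earlier answers mostly concern particular signal models. The restricted isometry constant of a Kronecker product is no better than those of its factors [2,3], although sparse matrices with well-spread supports can be recovered from nearly the optimal order of measurements [3]. Random permutations and signs are a standard way to improve structured projections [4], and can give embeddings of arbitrary sets up to logarithmic factors [5]. Comparisons with sharp constants are known for matrices with independent entries [6,7].

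For signals with independent coordinates, the limiting mutual information is known for Gaussian matrices [8,9]. Its value for rotationally invariant matrices was predicted by the replica method [10] and proved for a subclass [11] and at high temperature [12]. The last paper asks whether this value is universal over structured designs. Universality is known for strongly convex estimators [13] and for basis pursuit with random supports and signs [14], under delocalization conditions that 2D-RP does not meet. A related result over finite fields is that tensor products of random codes achieve capacity on the erasure channel [15].

We answer the question, at fixed compression ratios and noise level, without any model for the image. To leading order, 2D-RP is never more informative than 1D-RP, and it can be much less informative. One random permutation of the pixels removes the whole loss, for every distribution of bounded average power. No independence, stationarity or sparsity is assumed. Because the result is uniform over distributions, it also yields minimax statements for arbitrary sets of bounded images.

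Section 2 sets up the comparison and bounds the information retained by 1D-RP. Section 3 states the main theorems, and Section 4 applies them to classification and reconstruction. Section 5 gives two examples. Proofs are in the appendices.

## 2. 1D random projection

Let $X$ be a random $n\times n$ image and $x\in\mathbb R^N$ its vector of pixels. Our only assumption is

$$\mathbb E\|x\|_2^2\le pN \tag{1}$$

for a fixed $p$. As in [1, Section 4.1], white Gaussian noise is added before projection. Its variance is $1/\lambda$, with $\lambda>0$ fixed.

1D-RP produces $y=D(x+\lambda^{-1/2}g)$. Here $g$ is standard Gaussian, and $D\in\mathbb R^{m\times N}$ is a Gaussian matrix or a uniformly random orthoprojector. Only the projector $\Pi$ onto the row space of $D$ matters, so these two choices are equivalent. Projections are always independent of the image and the noise, and are known to the receiver.

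**Definition 1.** For a positive semidefinite matrix $R$ and an independent standard Gaussian vector $w$, let

$$\mathcal I_x(R)=I(x;R^{1/2}x+w).$$

A scalar in place of a matrix means that multiple of the identity. The information retained by 1D-RP is $I_{\rm 1D}=\mathbb E\,\mathcal I_x(\lambda\Pi)$.

Suppose that $m/N\to\delta\in(0,1)$. Write $d(\delta\|s)=\delta\log\frac\delta s+(1-\delta)\log\frac{1-\delta}{1-s}$, and put

$$\mathcal R(x)=\min_{0<s\le\delta}\Big\{\mathcal I_x(\lambda s)+\frac N2d(\delta\|s)\Big\}. \tag{2}$$

**Theorem 1.** *Uniformly over all laws satisfying (1), $I_{\rm 1D}\le\mathcal R(x)+o(N)$.*

The proof, in Appendix A, adds one measurement at a time, in the spirit of [8]. We will apply this bound to the components of a suitable decomposition of the law of $x$.

## 3. 2D random projection

Let $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$ be independent Gaussian matrices or uniformly random orthoprojectors, with row-space projectors $P$ and $Q$. With $G$ a standard Gaussian matrix, 2D-RP produces

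$$Y=A(X+\lambda^{-1/2}G)B^T.$$

It retains the information $I_{\rm 2D}=\mathbb E\,\mathcal I_x(\lambda P\otimes Q)$. We assume throughout that

$$m_1/n\to\alpha\in(0,1),\qquad m_2/n\to\beta\in(0,1). \tag{3}$$

In this section 1D-RP takes $m=m_1m_2$ measurements, so $\delta=\alpha\beta$. The first result is proved in Appendix B.

**Theorem 2.** *Under (3), uniformly over all laws satisfying (1),*

$$I_{\rm 2D}\le I_{\rm 1D}+o(N).$$

In [1], very unbalanced choices such as $m_1=1$ sometimes gave 2D-RP a small experimental advantage. Theorem 2 rules out any leading-order advantage in information at fixed ratios. The inequality can be strict, as Section 5 shows. The following operation closes the gap.

**Definition 2.** *Scrambled 2D-RP* applies a uniformly random permutation to the $N$ pixels and then applies 2D-RP. *Signed scrambling* also multiplies the pixels by independent uniform signs. The permutation and signs are independent of everything else and known to the receiver.

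Let $\tilde Y$ be the output of scrambled 2D-RP. We regard the random matrices and the scrambling as part of the observations $\tilde Y$ and $y$. Our main result is proved in Appendices C and D.

**Theorem 3.** *Under (3), with or without signs, and uniformly over all laws satisfying (1),*

$$|I(X;\tilde Y)-I(X;y)|=o(N).$$

*More generally, let $T$ be any random element such that $(X,T)$ is independent of the noise, the matrices and the scrambling. Then, uniformly in $T$ as well,*

$$|I(T;\tilde Y)-I(T;y)|=o(N).$$

For example, $T$ may be a segmentation or a latent description of the image. The theorem also shows that, after scrambling, $m_1$ and $m_2$ matter to leading order only through their product. Table 1 summarizes the comparison.

**Table 1.** The three schemes under (1) and (3).

| | 1D-RP | 2D-RP | Scrambled 2D-RP |
|---|---|---|---|
| Operations | $O(n^4)$ | $O(n^3)$ | $O(n^3)$ |
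| Stored numbers | $O(n^4)$ | $O(n^2)$ | $O(n^2)$ |
| Information, up to $o(N)$ | $I_{\rm 1D}$ | at most $I_{\rm 1D}$ | $I_{\rm 1D}$ |

The lower bound in Theorem 3 has three steps.

1. For every image law, 2D-RP is nearly as informative as separate 2D-RPs on tiles of large fixed size, or more so. This plays the role of Guerra–Toninelli superadditivity [16], but is proved from submodularity and needs no independence.
2. On a tile with independent pixels and arbitrary pixelwise side information, 2D-RP attains (2). The key fact is that the error covariance is close to a resolvent, the form used in expectation-consistent inference [17]. We combine this with a Hamilton–Jacobi argument in the spirit of [18] and an inequality of Zamir–Feder type [19].
3. After scrambling and pinning [20], the pixels of one tile are nearly independent given the other tiles. An extremal argument then exchanges almost all tiles for scalar channels. This produces (2), on each component of the image law, and Theorem 1 finishes the comparison.

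## 4. Applications of 2D random projection

In this section pixels lie in $[-1,1]$ and 2D-RP uses signed scrambling, with parameters $(\alpha,\beta,\lambda)$. We compare it with 1D-RP at measurement ratio $\delta'\in(0,1)$ and noise variance $1/\lambda'$. The margins between the parameters are fixed but may be arbitrarily small. Both results are proved in Appendix E.

### 4.1. 2D compressive classification

Let $X$ be uniform on a finite database $\mathcal X_n$. The compressive classifier of [1] selects the member whose projection is nearest to the observation. For orthoprojectors this is the Bayes rule.

**Theorem 4.** *Let $\delta'<\alpha\beta$ and $\lambda'<\lambda$, and use orthoprojectors. Suppose that distinct members of $\mathcal X_n\subset[-1,1]^{n\times n}$ are at Frobenius distance at least $\varepsilon n$, for a fixed $\varepsilon>0$. If the average error probability of the 1D classifier tends to zero, then so does that of the 2D classifier with signed scrambling.*

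Theorem 5 of [1] assumes that the side of the sketch is at least a constant times $\log|\mathcal X_n|$, so it covers at most $e^{O(n)}$ images. Theorem 4 places no restriction on the size of the database, which may be $e^{\Theta(n^2)}$.

### 4.2. Image reconstruction

Let $\mathcal E_{\rm 2D}$ and $\mathcal E_{\rm 1D}$ be the smallest values of $N^{-1}\mathbb E\|X-\hat X\|_F^2$ attainable from the two observations.

**Theorem 5.** *With signed scrambling, uniformly over all laws on $[-1,1]^{n\times n}$:*

*(a) if $\delta'<\alpha\beta$ and $\lambda'<\lambda$, then $\mathcal E_{\rm 2D}\le\mathcal E_{\rm 1D}+o(1)$;*

*(b) if $\delta'>\alpha\beta$ and $\lambda'>\lambda$, then $\mathcal E_{\rm 1D}\le\mathcal E_{\rm 2D}+o(1)$.*

*The same holds for the minimax risks $\inf_{\hat X}\sup_{X\in\mathcal X}N^{-1}\mathbb E\|X-\hat X\|_F^2$, uniformly over nonempty sets $\mathcal X\subset[-1,1]^{n\times n}$.*

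The expectations include the random projection. The set $\mathcal X$ may consist of sparse images, low-rank images, a manifold, or the range of a generative model. The theorem concerns optimal estimators and makes no claim about their running time.

## 5. Examples

### 5.1. An image confined to a strip

Let the first $\lfloor\kappa n\rfloor$ rows of $X$ have independent standard Gaussian pixels, with $0<\kappa<\alpha\beta$, and let the other rows vanish. Without scrambling, $Y$ depends on $X$ only through $XB^T$. Hence

$$I_{\rm 2D}/N\le\tfrac12\kappa\beta\log(1+\lambda)+o(1).$$

The principal submatrix of $\Pi$ on the support of $X$ has its eigenvalues bounded below by some $c(\kappa,\delta)>0$ with high probability. Hence

$$I_{\rm 1D}/N\ge\tfrac12\kappa\log(1+c\lambda)-o(1).$$

At low noise, plain 2D-RP therefore keeps at most about a fraction $\beta$ of the information. The permutation in Theorem 3 cannot be omitted.

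### 5.2. Independent pixels

Suppose the pixels are independent copies of a fixed variable $x_1$ of finite variance. A permutation then has no effect. Theorems 1 and 2 and Lemmas 4 and 7 below give, for both schemes, the limit

$$\min_{0<s\le\alpha\beta}\Big\{\mathcal I_{x_1}(\lambda s)+\tfrac12d(\alpha\beta\|s)\Big\}$$

per pixel. This is the replica prediction for a dense orthoprojector [10,11].

## 6. Conclusions

At fixed compression ratios and noise level, the leading-order information cost of separability comes entirely from the arrangement of the pixels. A random permutation removes it for every image law of bounded average power. The proof uses rotational invariance of the two factors and gives no useful rate of convergence. Vanishing compression ratios, non-Gaussian factors and efficient decoding are not treated here.

## Appendix A. Basic estimates and proof of Theorem 1

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The constant $c$ may change from line to line.

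Let $C$ be the covariance of $x$ given $R^{1/2}x+w$, and let $M(R)=\mathbb EC$. For bounded $x$, the derivatives in a symmetric direction $U$ are [21]

$$D\mathcal I_x(R)[U]=\tfrac12\operatorname{tr}(MU),\qquad DM(R)[U]=-\mathbb E[CUC]. \tag{4}$$

Thus $\mathcal I_x$ is increasing and concave, and $M$ is decreasing in the semidefinite order. These facts and the next lemma also hold conditionally on side information.

**Lemma 1.** *(a)* $|\mathcal I_x(R)-\mathcal I_x(R')|\le(\mathbb E|x|^2\,\|R-R'\|_1)^{1/2}$.

*(b) For any coupling,* $|\mathcal I_x(R)-\mathcal I_{x'}(R)|\le(N\|R\|\,\mathbb E|x-x'|^2)^{1/2}$.

*(c) For bounded $x$,* $\mathcal I_x(S)\ge\frac12\int_0^\infty\operatorname{tr}(M(t)\mathbf 1_{S>t})\,dt$, *where $\mathbf 1_{S>t}$ is a spectral projector.*

**Proof.** (a) Let $U$ be the matrix absolute value of $R-R'$, and let $\Sigma=\operatorname{Cov}(x)$. Monotonicity and subadditivity bound the difference by $\mathcal I_x(U)$. The Gaussian entropy bound and $\log(1+t)\le\sqrt t$ give

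$$\mathcal I_x(U)\le\|U^{1/2}\Sigma^{1/2}\|_1\le(\operatorname{tr}U\operatorname{tr}\Sigma)^{1/2}.$$

(b) Put $y_t=R^{1/2}((1-t)x+tx')+w$. Its differential entropy has derivative $\mathbb E\langle R^{1/2}(x'-x),\mathbb E[w|y_t]\rangle$. Apply Cauchy–Schwarz.

(c) Integrate (4) along $S_t=\min(S,t)$. This path has derivative $\mathbf 1_{S>t}$, and $M(S_t)\succeq M(t)$. □

**Reduction to a finite alphabet.** Fix $K\ge1$. Let $v_i$ be the integer nearest to $x_i$ if $|x_i|>K$, and zero otherwise. The average of $\mathbb E|v_i|$ is at most $2p/K$. Hence $H(v)\le\epsilon_KN$, where $\epsilon_K\to0$ as $K\to\infty$.

Given $v$, the observations of $x$ and $x-v$ differ by a translation. Therefore $|\mathcal I_x(R)-\mathcal I_{x-v}(R)|\le H(v)$. Now round $x-v\in[-K,K]^N$ to a fine grid and use Lemma 1(b). The total error is an arbitrarily small multiple of $N$, uniformly over $\|R\|\le\lambda$. The same holds conditionally on $T$.

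It therefore suffices to prove Theorems 1–3 uniformly over laws on $\mathcal A^N$, for a fixed finite set $\mathcal A\subset\mathbb R$.

**Proof of Theorem 1.** The minimizer in (2) is bounded away from zero uniformly in the law, and the functions $s\mapsto\mathcal I_x(\lambda s)/N$ are uniformly Lipschitz. So it suffices to prove the bound for each fixed $s\in(0,\delta)$. Choose $\gamma>0$ with

$$\frac{\gamma}{\gamma+\lambda s}=\frac{1-\delta}{1-s},\quad\text{equivalently}\quad\frac{\gamma+\lambda}{\gamma+\lambda s}=\frac\delta s. \tag{5}$$

Define $h(a)$ on $[0,\delta]$ by

$$\frac{1-a}{\gamma+h(a)}+\frac a{\gamma+\lambda}=\frac1{\gamma+\lambda s}.$$

It decreases from $\lambda s$ to $0$, and $-(1-a)h'=(\lambda-h)(\gamma+h)/(\gamma+\lambda)$.

Let $\Pi_j$ project onto the first $j$ vectors of a uniformly random orthonormal basis. Let $\xi$ be uniform on $[0,N^{-1/2}]$, let $h_j=h(j/N)$, and set

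$$R_j=\lambda\Pi_j+h_j\Pi_j^\perp+\xi,\qquad R_j'=\lambda\Pi_j+h_{j+1}\Pi_j^\perp+\xi.$$

Put $v_j=\mathbb E\operatorname{tr}(\Pi_j^\perp M(R_j))/(N-j)$, and define $v_j'$ in the same way from $R_j'$. We have $R_j'\preceq R_j\preceq R_j'+c/N$. Averaging the monotone function $\operatorname{tr}M$ over $\xi$ gives $0\le v_j'-v_j\le cN^{-1/2}$.

By concavity, passing from $R_j$ to $R_j'$ lowers the mean information by at least $\frac12(N-j)(h_j-h_{j+1})v_j$. Passing from $R_j'$ to $R_{j+1}$ adds one scalar observation, along a uniform direction in the range of $\Pi_j^\perp$. By the Gaussian entropy bound and Jensen's inequality, it adds at most $\frac12\log(1+(\lambda-h_{j+1})v_j')$. Thus, at $a=j/N$,

$$2\,\mathbb E[\mathcal I_x(R_{j+1})-\mathcal I_x(R_j)]\le\log(1+(\lambda-h)v_j)+(1-a)h'v_j+cN^{-1/2}.$$

The right side is concave in $v_j$ and is largest at $v_j=1/(\gamma+h)$. There its main term equals

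$$\frac{d}{da}\big[a\log(\gamma+\lambda)+(1-a)\log(\gamma+h(a))\big].$$

By (5), this integrates over $[0,\delta]$ to $d(\delta\|s)$. Sum over $j<\lfloor\delta N\rfloor$. Lemma 1(a) removes $\xi$ and adjusts the final rank, at cost $o(N)$. □

## Appendix B. Proof of Theorem 2

Call a function $F$ of positive semidefinite matrices *diminishing* if it is increasing and $F(R+V)-F(R)$ is decreasing in $R$ for every $V\succeq0$.

**Lemma 2.** *Let $F$ be diminishing. Let $U=V_1+\dots+V_b$, where each $V_i\succeq0$ has law $\nu$ and the $V_i$ may be dependent. Put $\kappa=\mathbb EF(V_1)-F(0)$. Let $W$ be a sum of $q$ independent copies of $U$, and $W'$ a sum of $bq$ independent samples from $\nu$. Then*

$$\mathbb EF(W)\le\mathbb EF(W')+3\kappa b\sqrt q.$$

**Proof.** Let $f(s,t)$ be the mean of $F$ at the sum of $bs$ samples from $\nu$ and $t$ copies of $U$, all independent. Put $\Delta(s,t)=f(s+1,t)-f(s,t)\in[0,b\kappa]$.

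The mean gain from adding $U$ at $(s,t)$ is at most $b$ times the mean gain from one sample of $\nu$ there. This in turn is at most $\Delta(s-1,t)$. Hence

$$f(s,t+1)-f(s+1,t)\le\Delta(s-1,t)-\Delta(s,t).$$

Sum over $0\le t<q$ with $s=j+q-1-t$, and average over $1\le j\le J$. The left side telescopes in $t$ and the right side in $j$. So the average of $f(j,q)-f(j+q,0)$ is at most $qb\kappa/J$.

Finally, $f(0,q)\le f(j,q)$ and $f(j+q,0)\le f(q,0)+Jb\kappa$. Take $J=\lceil\sqrt q\rceil$. □

We use two diminishing functions. With $x'=\sqrt\lambda x+g$, $t>0$, and $\mathrm h$ denoting differential entropy, let

$$F_t(W)=\mathcal I_{x'}(tW)=\mathcal I_x\big(\lambda tW(1+tW)^{-1}\big)+\tfrac12\log\det(1+tW),$$

$$F_t^*(W)=\mathrm h\big(x'+(tW)^{1/2}w\big)-\mathrm h(g)=\mathcal I_x\big(\lambda(1+tW)^{-1}\big)+\tfrac12\log\det(1+tW).$$

An increment of $F_t$ is the information in a further observation, conditionally independent of the earlier ones given $x'$. It decreases with the earlier observations and is at most $\frac t2\mathbb E[x'^TVx']$. An increment of $F_t^*$ is the information between an added Gaussian vector and the total sum. It decreases by data processing and is at most $\frac t2\operatorname{tr}V$.

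A *Wishart matrix with $q$ vectors* in $\mathbb R^k$ is $\sum_{i\le q}a_ia_i^T$, with independent $a_i\sim\mathcal N(0,I_k/k)$. Its range and kernel are uniformly distributed. Say that random matrices $W\succeq0$ of size $k\le N$ have *type $a$* if $\mathbb E\operatorname{tr}W=O(k)$, $\mathbb E\operatorname{rank}W/k\to a$, and their mean spectral law tends to the Marchenko–Pastur law with mean $a$ and mass $1-a$ at zero.

**Lemma 3.** *Let $\mathbb E|x|^2=O(N)$, and let $W,W'$ have the same size and type. If $\mathbb EF_t(W)\le\mathbb EF_t(W')+o(N)$ for every fixed $t$, then*

$$\mathbb E\,\mathcal I_x(\lambda\Pi_{\operatorname{ran}W})\le\mathbb E\,\mathcal I_x(\lambda\Pi_{\operatorname{ran}W'})+o(N).$$

*The same holds with $F_t^*$ in place of $F_t$ and kernels in place of ranges.*

**Proof.** The two mean log-determinants differ by $o(N)$. Replacing $tW(1+tW)^{-1}$ by the range projector, or $(1+tW)^{-1}$ by the kernel projector, costs $\operatorname{rank}W-\operatorname{tr}[tW(1+tW)^{-1}]$ in trace norm. The normalized mean of this cost has a limit, and the limit tends to zero as $t\to\infty$. Apply Lemma 1(a). □

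We apply Lemma 2 to two decompositions.

*(i) Blocks and dense vectors.* Split $\mathbb R^{\ell r}$ into $\ell$ blocks. On block $i$, take independent vectors $a_i,a_i'\sim\mathcal N(0,I_r/r)$. Define

$$\zeta_j=\ell^{-1/2}\sum_i e^{2\pi\mathrm i\,ij/\ell}(a_i+\mathrm i\,a_i'),\qquad 1\le j\le\ell.$$

By unitarity of the Fourier transform,

$$\sum_i(a_ia_i^T+a_i'a_i'^T)=\sum_j\big(\operatorname{Re}\zeta_j\operatorname{Re}\zeta_j^T+\operatorname{Im}\zeta_j\operatorname{Im}\zeta_j^T\big).$$

Each of the $2\ell$ real vectors on the right has law $\mathcal N(0,I_{\ell r}/(\ell r))$.

*(ii) Shared and independent vectors.* We have $aa^T\otimes I_k=\sum_j aa^T\otimes e_je_j^T$. After a uniform cyclic shift of the index, each summand has the same law, that of $aa^T$ placed in a uniformly chosen block.

**Proof of Theorem 2.** Let $k$ be proportional to $n$, and let $q/n\to a\in(0,1)$. By Lemma 1(a), we may take $q$ even. On $\mathbb R^n\otimes\mathbb R^k$ consider four matrices:

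- $W_1=W\otimes I_k$, where $W$ is Wishart with $q$ vectors;
- $W_2$, formed from $qk$ independent $\mathcal N(0,I_n/n)$ vectors placed in uniformly chosen blocks;
- $W_3$, with $k$ independent Wishart blocks of $q$ vectors each;
- $W_4$, a Wishart matrix with $qk$ vectors in $\mathbb R^{nk}$.

The matrices $W_2$ and $W_3$ can be coupled to differ in $O(k\sqrt q)=o(N)$ vectors on average. Their range and kernel projectors then differ by a matrix of that rank, which is negligible by Lemma 1(a). All four matrices have type $a$.

Decomposition (ii) compares $W_1$ with $W_2$, and (i) compares $W_3$ with $W_4$. In both cases $\mathbb EV_1=I/(nk)$, so $\kappa=O(1)$ for $F_t$ and $F_t^*$. The error in Lemma 2 is $O(k\sqrt q)=o(N)$. By Lemma 3, replacing the range or kernel of $W_1$ by that of $W_4$ loses at most $o(N)$.

The statement about kernels remains true if an independent Wishart matrix $W_0$ is added to each $W_i$, provided the total rank ratio stays below one. Indeed, $F_t^*(W_0+\cdot)$ is diminishing, the ranks add, and the limiting spectrum of $W_0+W_i$ depends on $W_i$ only through its limiting spectrum [22].

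Now condition on $Q$ and put $E=\mathbb R^n\otimes\operatorname{ran}Q$. Apply the range comparison to the projection of $x$ onto $E$. It replaces $\operatorname{ran}P\otimes\operatorname{ran}Q$ by a uniform subspace of $E$ of dimension $m_1m_2$.

This subspace has the law of $\ker(I_n\otimes W+W_0)$. Here $W$ has $n-m_2$ vectors in $\mathbb R^n$, and $W_0$ has $(n-m_1)m_2$ vectors in $\mathbb R^N$. The kernel comparison replaces $I_n\otimes W$ by a Wishart matrix with $n(n-m_2)$ vectors in $\mathbb R^N$. The resulting kernel is a uniform subspace of $\mathbb R^N$ of dimension $m_1m_2$, which is 1D-RP. □

The same tools give the reduction to tiles. Let $P^{(r)}$ be block diagonal, with $\lfloor n/r\rfloor$ independent uniform projectors of rank $\lceil\alpha r\rceil$ on $\mathbb R^r$, padded with zeros. Define $Q^{(r)}$ likewise with $\beta$.

**Lemma 4.** *For every $\eta>0$ there is $r_*$ such that, for fixed $r_1,r_2\ge r_*$, all large $n$, and all laws on $\mathcal A^N$,*

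$$\mathbb E\,\mathcal I_x(\lambda P^{(r_1)}\otimes Q^{(r_2)})\le\mathbb E\,\mathcal I_x(\lambda P\otimes Q)+\eta N.$$

**Proof.** Replace one factor at a time. It suffices to show that a replacement costs $o(N)$ whenever $r\to\infty$ and $r/n\to0$, with the other factor an arbitrary fixed projector of rank $k$. By Lemma 1(a), we may assume that $n=\ell r$ and adjust the ranks by $o(r)$ per block.

Apply Lemma 2 to $F_t(\cdot\otimes I_k)$ with decomposition (i). Here $\kappa=O(N/n)$, $b=2\ell$ and $q\le r$, so the error is $O(N/\sqrt r)$. Both matrices have the same type, and Lemma 3 applies. □

## Appendix C. Tiles with independent pixels

A *source* is a pair $(z,u)$, where $z\in\mathbb R^k$ is the signal and $u$ is side information. In this appendix all informations and covariances are conditional on the side information, and $\mathcal I$ and $M$ are averaged over it.

Call a source *regular* if $u$ takes finitely many values and $z=Bx$, where $B$ is fixed with orthonormal rows and the coordinates of $x$ are independent given $u$. Each conditional density is required to be smooth on a compact interval, positive inside it, and to have double zeros at the endpoints. Such a density has finite Fisher information. Its quantile transform expresses it as a Lipschitz image of a standard Gaussian.

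Take $n$ independent copies of a regular source. Constants may depend on the source, including $k$, and on a bound for $\|R\|$. Put

$$\chi(R)=\mathbb E\|C\|_F^2,\qquad \bar\chi(R)=\chi(R)+n^{1/4}\int_0^{n^{-1/4}}\chi(R+h)\,dh.$$

By (4), $\chi(R+h)=-\frac d{dh}\operatorname{tr}M(R+h)$. Hence

$$\int_0^\infty\bar\chi(R+h)\,dh\le cn. \tag{6}$$

**Lemma 5.** *Let $R=tP\otimes I_k+I_n\otimes S$, where $t\ge0$, $S\succeq0$, and $P$ is a uniform projector of any given rank. There is a deterministic $k\times k$ matrix $\gamma$, with $c^{-1}\preceq\gamma\preceq c$, such that*

$$\mathbb E_P\big\|M(R)-(I_n\otimes\gamma+R)^{-1}\big\|_1\le cn^{-1/48}\,\mathbb E_P\bar\chi(R).$$

**Proof.** Put $\Gamma(R)=M(R)^{-1}-R$. The best linear estimator and the van Trees inequality [23] give $(R+c)^{-1}\preceq M\preceq(R+c^{-1})^{-1}$. Thus $c^{-1}\preceq\Gamma\preceq c$ and $\chi\ge\|M\|_F^2\ge n/c$. With $\tilde C=C-M$, equation (4) gives

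$$D\Gamma(R)[U]=M^{-1}\,\mathbb E[CU\tilde C]\,M^{-1}. \tag{7}$$

We show that this derivative is small in a random direction. The matrix $R$ is fixed in Steps 1–3.

*Step 1: for deterministic symmetric $H$ with $\|H\|\le1$,*

$$\mathbb E|\operatorname{tr}(\tilde CH)|\le cn^{-1/4}\bar\chi. \tag{8}$$

Condition on all the side information $u$. Let $e$ be the signal minus its posterior mean. The posterior mean has Jacobian $CR^{1/2}$ with respect to the observation. So, as a function of the underlying Gaussian variables, $e^THe$ has gradient of norm at most $c(|e|+|CHe|)$.

Given the observation, the mean of $|CHe|^2$ is $\operatorname{tr}(CHCHC)\le\|C\|_F^3$, and the mean of $e^THe$ is $\operatorname{tr}(CH)$. The Gaussian inequality $\mathbb E|f-\mathbb Ef|\le c\,\mathbb E|\nabla f|$ [24] therefore gives

$$\mathbb E|\operatorname{tr}((C-M_u)H)|\le c(\sqrt n+\chi^{3/4}),\qquad M_u=\mathbb E[C|u].$$

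Next let $\mathcal I_u$ be the information at a fixed value of $u$, and write $y$ for the observation. In the decomposition $\mathcal I_u=I(z_i;y)+I(z_{-i};y|z_i)$, the first term lies in $[0,c]$ and the second does not depend on $u_i$. Hence $\operatorname{Var}\mathcal I_u\le cn$.

For $0\preceq H\preceq1$ and $\epsilon=n^{-1/4}$, monotonicity of $M_u$ gives

$$0\le\operatorname{tr}(M_uH)-\frac2\epsilon[\mathcal I_u(R+\epsilon H)-\mathcal I_u(R)]\le\operatorname{tr}(M_u(R)-M_u(R+\epsilon)).$$

It follows that $\mathbb E|\operatorname{tr}((M_u-M)H)|\le c\sqrt n/\epsilon+2\epsilon\bar\chi$. Split a general $H$ into positive and negative parts. Since $\chi\ge n/c$, we obtain (8).

*Step 2: two independent copies.* Let $C'$ be an independent copy of $C$. Split it spectrally as $C'_{\le b}+C'_{>b}$. Apply (8) to the first part. For the second, use

$$\mathbb E|\operatorname{tr}(\tilde CC'_{>b})|\le2\,\mathbb E\operatorname{tr}(MC'_{>b})\le c\chi/b.$$

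Centering $C'$ costs at most a factor of two. With $b=n^{1/8}$, we get

$$\mathbb E|\operatorname{tr}(\tilde C\tilde C')|\le cn^{-1/8}\bar\chi. \tag{9}$$

*Step 3: a random direction.* Let $U$ be independent of $C$, with $\mathbb E\langle U,H\rangle^2\le c\|H\|_F^2/n$ for all $H$. Then $\mathbb E\|\mathcal LU\|_F^2\le(c/n)\|\mathcal L\|_{\rm HS}^2$ for every linear map $\mathcal L$ on matrices.

By (9), the map $U\mapsto\mathbb E[C_{\le b}U\tilde C]$ has squared Hilbert–Schmidt norm

$$\mathbb E\big[\operatorname{tr}(C_{\le b}C'_{\le b})\operatorname{tr}(\tilde C\tilde C')\big]\le cb^2n^{7/8}\bar\chi.$$

Its value at $U$ therefore has mean trace norm at most $cbn^{7/16}\bar\chi^{1/2}\le cbn^{-1/16}\bar\chi$.

The signal is bounded, so $C_{>b}$ has rank at most $cn/b$. Hence

$$\mathbb E\|C_{>b}U\tilde C\|_1\le cb^{-1/2}\,\mathbb E[\|C\|_F\|\tilde C\|_F]\le cb^{-1/2}\chi.$$

Taking $b=n^{1/24}$ in these two bounds and using (7),

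$$\mathbb E_U\|D\Gamma(R)[U]\|_1\le cn^{-1/48}\bar\chi(R). \tag{10}$$

*Step 4: integration over the group.* We adapt Pisier's path argument [24]. Write $P=O^TP_0O$ with $O$ uniform on $SO(n)$. Let $\Omega$ be the principal logarithm of an independent uniform rotation.

Then $\|\Omega\|\le\pi$. By conjugation invariance, its entries above the diagonal are uncorrelated, with variance at most $\pi^2/(n-1)$. For each $\theta$, the rotation $Oe^{\theta\Omega}$ is uniform and independent of $\Omega$. The rotations at $\theta=0$ and $\theta=1$ are independent.

Along this path the derivative of $R$ is $U=R(\Omega\otimes I_k)-(\Omega\otimes I_k)R$, which satisfies the hypothesis of Step 3. Integrating (10) gives

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_1\le cn^{-1/48}\,\mathbb E\bar\chi.$$

The matrix $\mathbb E\Gamma$ is invariant under permutations of the $n$ copies. It therefore agrees with some $I_n\otimes\gamma$ on $\mathbf 1^\perp\otimes\mathbb R^k$, and differs from it by $O(1)$ in trace norm. The resolvent identity completes the proof. □

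**Lemma 6.** *For $n$ independent copies of a regular source, and uniform projectors with $\operatorname{rank}P/n\to\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\frac1n\mathbb E\,\mathcal I(\lambda P\otimes I_k)\ge\inf_{0\prec S\preceq\alpha}\Big\{\mathcal I_z(\lambda S)+\tfrac12\operatorname{tr}d(\alpha\|S)\Big\}.$$

**Proof.** For $\mu>0$, define $H_t(\mu)=\alpha/(\gamma+t)$, where $\gamma>0$ solves

$$\mu=\frac\alpha{\gamma+t}+\frac{1-\alpha}\gamma.$$

Set $H_t(0)=0$. The derivative $H_t'=\alpha/[\alpha+(1-\alpha)(1+t/\gamma)^2]$ lies in $(0,\alpha]$ and is nonincreasing in $\mu$. So $H_t$ is concave. Differentiation in $\lambda$ shows that

$$\mathcal G(\mu):=\int_0^\lambda H_t(\mu)\,dt=\max_{\gamma>0}\{\alpha\log(\gamma+\lambda)+(1-\alpha)\log\gamma+\log\mu+1-\gamma\mu\}.$$

Choose $\gamma$ as in (5), with $\alpha$ in place of $\delta$, and take $\mu=1/(\gamma+\lambda s)$. Including the endpoints by limits, this gives

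$$\sup_{\mu\ge0}\{\mathcal G(\mu)-\lambda s\mu\}\ge d(\alpha\|s),\qquad 0\le s\le\alpha. \tag{11}$$

Put $\phi_n(t,S)=\frac2n\mathbb E\,\mathcal I(tP\otimes I_k+I_n\otimes S)$. These functions are concave and uniformly Lipschitz. Along a subsequence attaining the lower limit, they converge locally uniformly to a concave function $\phi$, with $\phi(0,S)=2\mathcal I_z(S)$.

By (4), Lemma 5 and (6), there are matrices $\gamma=\gamma_n(t,S)$ for which

$$\nabla_S\phi_n=\alpha(\gamma+S+t)^{-1}+(1-\alpha)(\gamma+S)^{-1},\qquad \partial_t\phi_n=\alpha\operatorname{tr}(\gamma+S+t)^{-1},$$

up to errors tending to zero locally in $L^1$. Gradients of convergent concave functions converge wherever the limit is differentiable. Hence $\partial_t\phi=\operatorname{tr}H_t(\nabla_S\phi)$ almost everywhere. Taking limits of gradients, at every interior point $\phi$ has a supergradient of the form $(\operatorname{tr}H_t(\mu),\mu)$ with $\mu\succeq0$.

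At such a point put $V=H_t'(\mu)$, so that $0\preceq V\preceq\alpha$. For $0<\epsilon\le t$ and every $\mu_0\succeq0$,

$$\begin{aligned}\phi(t,S)-\phi(t-\epsilon,S+\epsilon V)&\ge\epsilon[\operatorname{tr}H_t(\mu)-\langle\mu,V\rangle]\\&\ge\epsilon[\operatorname{tr}H_t(\mu_0)-\langle\mu_0,V\rangle].\end{aligned}$$

The first inequality is the supergradient inequality. The second is concavity of $\operatorname{tr}H_t$.

Start at $(\lambda,\epsilon I)$ with $\epsilon=\lambda/J$, and take $J$ such steps. The path does not depend on $\mu_0$. Along a subsequence as $J\to\infty$, its endpoint tends to $(0,\lambda S)$ with $0\preceq S\preceq\alpha$. Thus

$$\phi(\lambda,0)\ge2\mathcal I_z(\lambda S)+\operatorname{tr}\mathcal G(\mu_0)-\lambda\langle\mu_0,S\rangle\qquad\text{for all }\mu_0\succeq0.$$

Optimize over $\mu_0$ commuting with $S$ and use (11). Finiteness of the left side forces $S\succ0$. □

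For a scalar source $\omega$, write $i_\omega$ for its information function and $\mathcal I_\omega$ for that of several independent copies.

**Lemma 7.** *For every $\eta>0$ and $r_*$, there are $r_1,r_2\ge r_*$ with the following property. Let $P,Q$ be independent uniform projectors on $\mathbb R^{r_1},\mathbb R^{r_2}$, of ranks $\lceil\alpha r_1\rceil,\lceil\beta r_2\rceil$. For every scalar source $\omega$ with signal in $\mathcal A$,*

$$\frac{\mathbb E\,\mathcal I_\omega(\lambda P\otimes Q)}{r_1r_2}\ge\min_{0<s\le\delta}\Big\{i_\omega(\lambda s)+\tfrac12d(\delta\|s)\Big\}-\eta.$$

**Proof.** A source is determined by the law of its conditional probability vector on $\mathcal A$. These laws form a compact set. By Lemma 1(b), both sides are equicontinuous on this set, uniformly in $r_1,r_2$. Discretizing the probability vector and smoothing the conditional laws approximates any source by a regular one, in the sense of Lemma 1(b).

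It therefore suffices to treat finitely many regular sources. For each, we prove the inequality in the limit $r_1\to\infty$ followed by $r_2\to\infty$.

Put $k=r_2$, $k'=\lceil\beta k\rceil$, and $Q=B^TB$, where $B$ has orthonormal rows. If $x$ is a row of the tile, then $z=Bx$ is a regular source. By Lemma 6 and Fatou's lemma, it remains to bound from below

$$\frac1k\,\mathbb E_B\inf_{0\prec S\preceq\alpha}\Big\{\mathcal I_z(\lambda S)+\tfrac12\operatorname{tr}d(\alpha\|S)\Big\}. \tag{12}$$

The minimizing $S$ may depend on $B$, so the bound must be uniform in $S$.

Apply Lemma 5 to $k$ copies of the scalar source, with $R=tQ+h$. It shows that $BM_x(tQ+h)B^T$ is close to a deterministic scalar. We may take this scalar to be $v(t,h)=\mathbb E\operatorname{tr}(QM_x(tQ+h))/k'$. By (6), there are $h_k\to0$ such that

$$e_k=\int_0^\lambda\|BM_x(tQ+h_k)B^T-v(t,h_k)\|_1\,dt\qquad\text{satisfies}\qquad\mathbb Ee_k=o(k).$$

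Since $M_z(t)\succeq BM_x(tQ+h_k)B^T$, Lemma 1(c) gives, for every $S$ in (12) with eigenvalues $s_j$,

$$\mathcal I_z(\lambda S)\ge\frac12\sum_j\int_0^{\lambda s_j}v(t,h_k)\,dt-e_k\ge\frac1{k'}\sum_j\psi_k(\lambda s_j)-k\,i_\omega(h_k)-e_k,$$

where $\psi_k(t)=\mathbb E\,\mathcal I_x(tQ)$.

Lemma 6 for the scalar source gives

$$\psi_k(t)/k\ge\min_{0<s\le\beta}\{i_\omega(ts)+\tfrac12d(\beta\|s)\}-o(1).$$

This is uniform in $t\in[0,\lambda]$, by equicontinuity. Thus (12) is at least

$$\inf_{0<s'\le\alpha,\ 0<s\le\beta}\Big\{i_\omega(\lambda s's)+\tfrac12d(\beta\|s)+\tfrac\beta2d(\alpha\|s')\Big\}-o(1).$$

Finally, $d(\beta\|s)+\beta d(\alpha\|s')$ is the divergence of $(\alpha\beta,(1-\alpha)\beta,1-\beta)$ from $(s's,(1-s')s,1-s)$. Merging the last two outcomes shows that it is at least $d(\alpha\beta\|s's)$. □

## Appendix D. Proof of Theorem 3

We work with an arbitrary law on $\mathcal A^N$. Signs can be absorbed into the law, because 1D-RP is orthogonally invariant. The statement about $T$ follows by applying the first statement to the conditional laws given $T$, since

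$$I(T;y)=I(X;y)-I(X;y|T),$$

and likewise for $\tilde Y$. Theorem 2, applied to each permuted law, gives $I(X;\tilde Y)\le I_{\rm 1D}+o(N)$. It remains to prove the reverse inequality.

**Step 1: tile channels.** Fix $\eta\in(0,1)$. Choose $r_1,r_2$ by Lemmas 4 and 7, and put $r=r_1r_2$. These stay fixed as $n\to\infty$. By Lemma 4, at a cost of $\eta N$ we may observe the scrambled image on $r_1\times r_2$ tiles, through projectors $P_i\otimes Q_j$.

We may also give each tile its own independent pair of projectors. Indeed, in both arrangements the empirical law of the pairs converges to the same law on a compact space. The tiles can therefore be matched with mean distance $o(1)$. Relabelling tiles preserves the law of the scrambling, so Lemma 1(a) bounds the change by $o(N)$.

Call the resulting channel on $r$ pixels *type $0$*. For $s\in(0,\delta]$, let *type $s$* be the channel that observes each of the $r$ pixels at signal-to-noise ratio $\lambda s$. Give it the cost $b_s=\frac r2d(\delta\|s)$.

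Let $g_a(\omega)$ be the information in a channel of type $a$ when its inputs are independent copies of a source $\omega$. Use Lemma 7 with $\eta/2$ and discretize $s$. This gives a finite set $\mathcal S\subset(0,\delta]$ such that

$$g_0(\omega)\ge\min_{s\in\mathcal S}\{g_s(\omega)+b_s\}-\eta r\qquad\text{for every }\omega. \tag{13}$$

Put $L=\lfloor(1-\eta)N/r\rfloor$. Consider vectors $\tau$ of nonnegative integers, indexed by $\{0\}\cup\mathcal S$, with sum $|\tau|\le L$. Draw $|\tau|$ disjoint ordered sets of $r$ pixels uniformly at random, and send $\tau_a$ of them through channels of type $a$. Let $\mathcal D_\tau$ record the pixel indices, the projectors and the outputs. Writing $e_a$ for unit vectors, we have shown that

$$I(X;\tilde Y)\ge I(x;\mathcal D_{Le_0})-\eta N-o(N). \tag{14}$$

**Step 2: decomposition of the law.** Define the information density $\iota_\tau=\log[\Pr(x|\mathcal D_\tau)/\Pr(x)]$. We claim that $\mathcal A^N$ can be partitioned into at most $N$ classes with the following property. Except for classes of total probability at most $1/N$, the law conditioned on a class satisfies

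$$\max_\tau\mathbb E|\iota_\tau-\mathbb E\iota_\tau|\le\epsilon_NN, \tag{15}$$

where $\iota_\tau$ is computed for that conditional law, and $\epsilon_N\to0$ does not depend on the law.

For the original law and a fixed $x$,

$$\iota_\tau=-\log\sum_{x'}\Pr(x')\exp\sum_t\Lambda_t(x').$$

Here $\Lambda_t(x')$ is the log-likelihood ratio of $x'$ against $x$ on tile $t$. It is bounded in absolute value by $c(1+|w_t|)$, where $w_t$ is the noise on that tile. Resampling the randomness of one channel changes one term, and transposing two pixel positions changes at most two.

The Efron–Stein inequality and the spectral gap for random transpositions [25], namely

$$\operatorname{Var}f(\pi)\le\frac1{2N}\sum_{i<j}\mathbb E\big(f(\pi)-f(\pi\circ(ij))\big)^2,$$

therefore give $\operatorname{Var}(\iota_\tau|x)\le cN$.

Put $f_x(\tau)=\mathbb E[\iota_\tau|x]$. Each increment $f_x(\tau+e_a)-f_x(\tau)$ is a mean divergence of one channel output law from a mixture of such laws. By convexity, it lies in $[0,c]$. So the rescaled functions $\tau/L\mapsto f_x(\tau)/L$ vanish at zero and are uniformly Lipschitz on a bounded set of fixed dimension. They can be grouped into at most $N$ classes of diameter $o(1)$ in the uniform norm. Discard the classes of probability below $N^{-2}$.

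Conditioning the law on a remaining class $\mathcal K$ changes $\iota_\tau$ by $\log\Pr(\mathcal K)-\log\Pr(\mathcal K|\mathcal D_\tau)$. Since $\mathbb E[1/\Pr(\mathcal K|\mathcal D_\tau)\mid\mathcal K]\le1/\Pr(\mathcal K)$, this change has mean absolute value at most $4\log N$. This proves (15). Fix one such conditional law for Steps 3 and 4.

**Step 3: the value of one more tile.** Let $\Theta=\lfloor\sqrt N\rfloor$, and let $\theta$ be uniform on $\{0,\dots,\Theta-1\}$. Add to $\mathcal D_\tau$ the indices and exact values of $\theta$ further random pixels. This is the pinning device of [20]. It increases $\iota_\tau$ by a nonnegative variable of mean at most $\Theta\log|\mathcal A|$. So (15) still holds after enlarging $\epsilon_N$.

Put $\Phi(\tau)=I(x;\mathcal D_\tau)$. For $|\tau|+j\le L$, define

$$J_j^a=\mathbb E[\iota_{\tau+je_a}-\iota_\tau\mid\mathcal D_\tau].$$

This is the information supplied by $j$ further tiles of type $a$, under the realized posterior. Subadditivity and (15) give

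$$J_1^a\ge J_j^a/j,\qquad\mathbb E|J_j^a-\mathbb EJ_j^a|\le2\epsilon_NN. \tag{16}$$

Order the pixels outside the observed tiles at random. There are at least $\eta N$ of them. Let $H_t$ be the entropy of the $(t+1)$st, given the first $t$, the ordering and the tile data. The mean divergence of the posterior law of a new tile from the product of its marginals is

$$\frac1\Theta\sum_{\theta<\Theta}\sum_{i<r}(H_\theta-H_{\theta+i})\le\frac{r^2\log|\mathcal A|}{\Theta}=o(1).$$

By Pinsker's inequality, the two laws are close in total variation on average. Sampling the $r$ indices with replacement makes a further error $o(1)$.

Mutual information is uniformly continuous in the input law on a fixed finite alphabet, uniformly over channels. Consequently $\mathbb E|J_1^a-g_a(\omega)|=o(1)$ for every type $a$. Here $\omega$ is the source whose side information is a uniform unused index and whose signal has the posterior marginal at that index.

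Combine this with (13) and (16). For $j\ge j_0:=\lceil\sqrt{\epsilon_N}N\rceil+1$ and $|\tau|+j\le L$, uniformly,

$$\Phi(\tau+e_0)-\Phi(\tau)\ge\min_{s\in\mathcal S}\Big\{\frac{\Phi(\tau+je_s)-\Phi(\tau)}j+b_s\Big\}-\eta r-o(1). \tag{17}$$

**Step 4: exchanging the tiles.** Among vectors with $|\tau|=L$, let $\tau$ minimize

$$\Psi(\tau)=\Phi(\tau)+\sum_{s\in\mathcal S}b_s\tau_s+3\eta r\tau_0.$$

For $1\le j\le\tau_0$, put

$$\Delta_j=\Phi(\tau-(j-1)e_0)-\Phi(\tau-je_0),\qquad a_j=\frac1j\sum_{i\le j}\Delta_i.$$

Comparison with $\tau-je_0+je_s$ gives, for every $s\in\mathcal S$,

$$\frac{\Phi(\tau-je_0+je_s)-\Phi(\tau-je_0)}j+b_s\ge a_j+3\eta r.$$

Apply (17) at $\tau-je_0$. For large $N$ and $j_0\le j\le\tau_0$, it gives $\Delta_j\ge a_j+\eta r$. Hence

$$a_j-a_{j-1}=\frac{\Delta_j-a_j}{j-1}\ge\frac{\eta r}j.$$

Since $0\le a_j\le r\log|\mathcal A|$, summing over $j$ forces $\tau_0=O(j_0)=o(N)$.

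The scalar channels in $\mathcal D_\tau$ form a randomly permuted diagonal matrix $S$. Each pixel has signal-to-noise ratio $\lambda s$ with probability $r\tau_s/N$. Thus $\mathbb E\mathbf 1_{S>t}$ is a scalar matrix, and Lemma 1(c) gives

$$\Phi(\tau)\ge\sum_{s\in\mathcal S}\frac{r\tau_s}N\,\mathcal I_x(\lambda s).$$

It follows that

$$\Phi(Le_0)+3\eta N\ge\Psi(\tau)\ge\sum_{s\in\mathcal S}\frac{r\tau_s}N\Big[\mathcal I_x(\lambda s)+\frac N2d(\delta\|s)\Big]\ge(1-\eta-o(1))\,\mathcal R(x).$$

Removing the pins costs $o(N)$, and $\mathcal R(x)\le N\log|\mathcal A|$. By Theorem 1, each retained conditional law therefore satisfies

$$I(x;\mathcal D_{Le_0})\ge I_{\rm 1D}-(3+\log|\mathcal A|)\eta N-o(N).$$

**Step 5: averaging.** Average this inequality over the classes. Conditioning on the class changes either information by at most $\log N$, and the discarded classes contribute $O(1)$. With (14), we obtain for the original law

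$$I(X;\tilde Y)\ge I_{\rm 1D}-(4+\log|\mathcal A|)\eta N-o(N).$$

Since $\eta$ was arbitrary, the theorem follows. □

## Appendix E. Proof of Theorems 4 and 5

**Proof of Theorem 5.** For (a), choose $\alpha_0<\alpha$ and $\beta_0<\beta$ with $\alpha_0\beta_0=\delta'$. Generate the range of $P$ as the sum of the ranges of independent uniform projectors $P_0,P'$, with rank ratios $\alpha_0,\alpha-\alpha_0$. Do the same for $Q$. With $\epsilon=\lambda-\lambda'$ and $\Pi'=P'\otimes Q'$,

$$\lambda P\otimes Q\succeq\lambda'P_0\otimes Q_0+\epsilon\Pi'.$$

Let $x$ now denote the scrambled image. Since $M$ is decreasing, it suffices to estimate $x$ from two observations. The first, $\mathcal D$, is 2D-RP with parameters $(\alpha_0,\beta_0,\lambda')$, including the scrambling. The second is $y'=\sqrt\epsilon\,\Pi'x+w'$, with independent noise.

*An estimate with side information.* Fix $h>0$. Put $x_h=\sqrt h\,x+w$ and $\hat x=\mathbb E[x|\mathcal D,x_h]$. Apply Theorem 3 with $T$ equal to the unscrambled version of $x_h$. By the chain rule, $I(x;x_h|\mathcal D)$ agrees up to $o(N)$ with its counterpart for 1D-RP at $(\delta',\lambda')$. By (4) and monotonicity of $M$,

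$$\frac h2\,\mathbb E|x-\hat x|^2\le I(x;x_h|\mathcal D)\le\frac h2N\mathcal E_{\rm 1D}+o(N). \tag{18}$$

*Removing the side information.* Draw $\tilde x$ from the conditional law of $\hat x$ given $(\mathcal D,\Pi',y')$. This is a randomized estimator that does not use $x_h$. The pair $\Xi=(\Pi',w')$ is independent of $(x,\mathcal D)$, so

$$\begin{aligned}I(\Xi;x,\mathcal D,\tilde x)&\le I(\Xi,x;\tilde x|\mathcal D)=I(\Pi',y';\hat x|\mathcal D)\\&\le I(x;x_h|\mathcal D)\le hN/2.\end{aligned} \tag{19}$$

Write $\mathbb E\Pi'=\rho I$, where $\rho$ is bounded away from zero. Fix $z\in[-2,2]^N$ whose matrix has operator norm at most $c\sqrt n$. The function $|\sqrt\epsilon\,\Pi'z+w'|$ is $1$-Lipschitz in $w'$. It is $O(\sqrt n)$-Lipschitz, in Frobenius norm, in the two rotations defining $\Pi'$. Concentration on Gaussian space and on $SO(n)$ [26] gives, for fixed $\eta\in(0,1)$,

$$\Pr\big\{|\sqrt\epsilon\,\Pi'z+w'|^2<\epsilon\rho|z|^2+N-\eta N\big\}\le ce^{-\eta^2N/c}. \tag{20}$$

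Because of the random signs, the matrix of $x$ satisfies $\mathbb E(\|x\|-c\sqrt n)_+\to0$ for a suitable $c$. Jensen's inequality gives the same for $\hat x$, and hence for $\tilde x$. So $z=x-\tilde x$ meets the hypothesis of (20) with probability $1-o(1)$.

Now use the inequality $\mathsf Q(E)\le(D(\mathsf Q\|\mathsf P)+\log2)/\log(1/\mathsf P(E))$, with $\mathsf Q$ the joint law of $(\Xi,z)$ and $\mathsf P$ the product of its marginals. By (19), the event in (20) has probability at most $ch/\eta^2+o(1)$ for this random $z$. Therefore

$$\mathbb E|y'-\sqrt\epsilon\,\Pi'\tilde x|^2\ge\epsilon\rho\,\mathbb E|x-\tilde x|^2+N-cN(\eta+h/\eta^2+o(1)).$$

The left side is unchanged if $\tilde x$ is replaced by $\hat x$. Since $(x,\hat x)$ is independent of $\Xi$, it equals $\epsilon\rho\,\mathbb E|x-\hat x|^2+N$. Take $\eta=h^{1/3}$ and use (18) to get

$$\mathcal E_{\rm 2D}\le\mathcal E_{\rm 1D}+ch^{1/3}+o(1).$$

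Letting $h\to0$ proves (a).

For (b), exchange the two schemes. Generate the range of $\Pi$ from independent uniform projectors $\Pi_0,\Pi'$ of rank ratios $\alpha\beta$ and $\delta'-\alpha\beta$. Then $\lambda'\Pi\succeq\lambda\Pi_0+(\lambda'-\lambda)\Pi'$. Concentration on $SO(N)$ gives (20) for every $z\in[-2,2]^N$, and the rest of the proof is unchanged.

Estimators may be restricted to $[-1,1]^N$, where the loss is bounded, continuous and convex. The minimax theorem [27] then identifies the minimax risk over $\mathcal X$ with the supremum of the Bayes risks of finitely supported laws on $\mathcal X$. Our bounds are uniform over those laws, which proves the last assertion. □

**Proof of Theorem 4.** Pixels are bounded, so a vanishing error probability for the 1D classifier implies $\mathcal E_{\rm 1D}\to0$. By Theorem 5(a), $\mathcal E_{\rm 2D}\to0$. Choosing the database member nearest to the posterior mean errs with probability at most $4\mathcal E_{\rm 2D}/\varepsilon^2$. The Bayes classifier does at least as well. □
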